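\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\man}{\mathfrak{m}}
\newcommand{\cD}{c_{\mathrm{D}}}
\newcommand{\cS}{c_{\mathrm{S}}}
\newcommand{\cM}{c_{\mathrm{M}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\sat}{sat}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
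\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Speed Limits of Differentiable and Nonsmooth Control Barrier Functions under Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks whether a differentiable Control Barrier Function (CBF) can be moved along a symmetry of the dynamics as fast as a CBF in the Dini sense. We consider translations of smooth control-affine systems with a compact convex input set and Lipschitz, controllable shape dynamics. Safe sets are compact, but may have any size and topology. If the shape admits a continuous point-to-point planner, then smooth CBFs with at most $2n$ auxiliary integrators, where $n$ is the state dimension, have the same speed limit as Dini CBFs. This covers bracket-generating driftless systems. If instead a revolute joint cannot be held at rest at some angle, then every continuous controller, even one with memory and full preview, is confined to the speeds available from one sense of rotation of that joint. For a wheel with a unit sinusoidal load, torque bound $\varepsilon$ and slip coefficient $\delta$, Dini CBFs reach every speed for every $\varepsilon>0$. The limit for differentiable CBFs is exactly $\delta\varepsilon$ for $\varepsilon\leq1$, and infinite for $\varepsilon>1$.
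\end{abstract}

\begin{IEEEkeywords}
Control Barrier Functions, Time-Varying Systems, Symmetry in Control Systems, Nonsmooth Analysis, Topological Obstructions.
\end{IEEEkeywords}

\section{Introduction}

Many safety constraints move. A vehicle may have to stay near a leader, or a tool inside a window that follows a workpiece, and often only a bound on the speed of the motion is known. Control Barrier Functions (CBF)~\cite{Wieland,Ames} are a standard means of enforcing constraints, and Wiltz and Dimarogonas~\cite{WD} showed that, for equivariant systems, one time-invariant CBF serves a whole family of motions. If $D(\cdot;p)$ is a symmetry of the dynamics and $b$ is a shiftable CBF, then
\begin{align*}
B(t,x) := b\big(D(x;\bm p(t))\big)+\lambda
\end{align*}
is a time-varying CBF as long as the speed of $\bm p$ stays below a bound computed from $b$ and $\lambda$.

That theory admits CBFs in the Dini sense, which need only be locally Lipschitz continuous. Polynomial and many other parameterizations, however, produce differentiable functions. A prescribed safe set may have no differentiable CBF, but one might hope to repair this by choosing another, possibly much larger, set. This raises the following question: \emph{if any compact safe set is allowed, can a differentiable CBF be moved as fast as a CBF in the Dini sense?}

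In this article, we show that it cannot in general, and we identify a large class of systems for which it can once auxiliary states are allowed. We treat translations, so that the state consists of a position and of remaining variables, called the shape. The systems are smooth and control-affine, with a compact convex input set and Lipschitz, controllable shape dynamics (Assumption~\ref{ass}).

If the shape can be steered between any two values by a continuous planner, then smooth CBFs with at most $2n$ auxiliary integrators reach every speed below the Dini limit (Theorem~\ref{thm:noloss}). Bracket-generating driftless systems have such a planner. On the other hand, a single angle at which a joint cannot be held at rest restricts every continuous controller to the speeds available from one sense of rotation (Theorem~\ref{thm:stall}). For one joint under a conservative load, the two results meet at a sharp torque threshold (Theorem~\ref{thm:joint}). For a loaded wheel with slip we compute all limits exactly. With a weak motor, this system has a controllable linearization and smooth shiftable CBFs, yet their speed is bounded while that of Dini CBFs is not (Theorem~\ref{thm:wheel}).

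The closest obstructions are the extensions of Brockett's condition~\cite{Brockett} to safety by Kvalheim and Koditschek~\cite{KK} and by de Sa and Ames~\cite{dSA}. They require a safe set with nonzero Euler characteristic, and therefore do not bound the speed when the set is free; see Remark~\ref{rem:euler}. Our obstruction uses connectedness of the set of motions instead, in the spirit of Buridan's principle~\cite{Lamport} and of topological arguments for the inverted pendulum~\cite{Polekhin}. On the positive side, time-varying and dynamic feedback are known to overcome Brockett's condition for driftless systems~\cite{Coron,MS}. We show that they do so at the optimal speed under given input constraints. Bounded-error tracking of an unknown reference is also the subject of~\cite{FaSTrack}, where the error bound is computed by reachability analysis without a differentiability requirement.

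\emph{Notation:} Trajectories are printed in boldface, and $\bbB$ is the closed Euclidean unit ball of the appropriate dimension. The Dini derivative is $db(x;\zeta):=\liminf_{s\downarrow0}(b(x+s\zeta)-b(x))/s$. For a set $\calW$, we write $r(\calW):=\sup\{c>0 \,|\, c\bbB\subseteq\calW\}$. Throughout, $\sup\emptyset:=0$, and smooth means $C^\infty$.

\section{Background}

Consider a system with state $x=(q,y)\in\calX:=\bbR^{n_q}\times\calY$ and dynamics
\begin{align}
\label{eq:sys}
\dot q=h(y,u),\qquad \dot y=g(y,u),\qquad u\in\calU,
\end{align}
abbreviated as $\dot x=f(x,u)$. We call $q$ the position and $y$ the shape. The first $n_a\geq0$ of the $n_y$ shape coordinates are angles. Thus $\calY=\bbR^{n_y}/\Gamma$ with $\Gamma=2\pi\bbZ^{n_a}\times\{0\}$, and we call points of $\bbR^{n_y}$ \emph{lifted} shapes. We let $n_q\geq1$ and $n:=n_q+n_y$. The following is assumed throughout.

\begin{assumption}
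\label{ass}
The map $f$ is smooth and affine in $u$, the set $\calU$ is compact and convex, and $g$ is globally Lipschitz continuous in $y$. For every compact subset of $\calY$, there is a time within which each of its points can be steered to each other one.
\end{assumption}

\subsection{Translations, Gaits and Maneuvers}

With $Ep:=(p,0)$, system~\eqref{eq:sys} is equivariant with respect to the translations $D(x;p)=x-Ep$. A \emph{motion of rate $c$} is a $c$-Lipschitz function $\bm p:\bbR_{\geq0}\to\bbR^{n_q}$ with $\bm p(0)=0$. The relative state $z=x-E\bm p(t)$ obeys $\dot z=f(z,u)-E\dot{\bm p}$.

A \emph{gait} is a solution on an interval $[0,T]$, $T>0$, with $\bm y(T)=\bm y(0)$ in $\calY$. Its velocity is $w=(\bm q(T)-\bm q(0))/T$. We denote by $\calW$ the closed convex hull of all gait velocities. By Assumption~\ref{ass}, any solution whose initial and final shapes lie in a fixed compact set can be \emph{closed} to a gait. The appended piece has uniformly bounded duration, displacement and change of lifted shape.

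A \emph{maneuver} $\man=(T,\bm u)$ is a duration $T\geq0$ together with a measurable input $\bm u:[0,T]\to\calU$. We measure the distance between two maneuvers by
\begin{align*}
|T-T'|+\sup_{t\geq0}\Big\|\int_0^{\min\{t,T\}}\!\bm u-\int_0^{\min\{t,T'\}}\!\bm u'\Big\|.
\end{align*}
Concatenation is continuous in this metric, and so is truncation to a fraction $s\in[0,1]$ of the duration. The maneuvers with duration at most a given constant form a compact set, by the Arzel\`a--Ascoli theorem and the convexity of $\calU$. Since $f$ is affine in $u$, integration by parts and Gronwall's inequality show that the end point $\varphi(x,\man)$ is continuous in $(x,\man)$. The same holds for lifted shapes.

\subsection{CBFs in the Dini Sense and Their Speed Limits}

When $\dot{\bm p}(t)=v$, the Dini derivative of $b(D(x;\bm p(t)))$ along the dynamics is $db(z;f(z,u)-Ev)$. For a locally Lipschitz continuous $b:\calX\to\bbR$, we therefore set
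\begin{align*}
H_cb(z):=\min_{\|v\|\leq c}\,\max_{u\in\calU}\,db\big(z;f(z,u)-Ev\big)
\end{align*}
and $\calC_\lambda:=\{z\,|\,b(z)\geq-\lambda\}$.

\begin{definition}[Carried Rate]
\label{def:carry}
The function $b$ \emph{carries the rate} $c>0$ if there are $\Lambda>0$ and an extended class~$\calK_e$ function $\beta$ such that $\calC_0\neq\emptyset$, $\calC_\Lambda$ is compact, and $H_cb\geq-\beta(b)$ on $\calC_\Lambda$.
\end{definition}

This is the time-varying CBF inequality, required for all motions of rate $c$. For a $\Lambda$-shiftable CBF $b$ with $\calC_0\neq\emptyset$ and compact $\calC_\Lambda$, and for $0<\lambda<\Lambda$, \cite[Thm.~4]{WD} provides a rate carried by $b+\lambda$. The upper bounds below thus apply to every rate certified in this way.

If $\calC_0\neq\emptyset$ and $\calC_\Lambda$ is compact, a sufficient condition for carrying $c$ is
\begin{align}
\label{eq:band}
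\inf\{H_cb(z)\,|\,|b(z)|\leq\Lambda\}>0.
\end{align}
Indeed, $H_cb$ is bounded below on $\calC_\Lambda$, so one may take $\beta$ piecewise linear, with a small slope for negative arguments and a large slope for positive ones.

To allow for controllers with memory, we call an \emph{extension} of~\eqref{eq:sys} any system obtained by appending finitely many integrators to the shape. Their states are real numbers or angles, and their inputs range over a closed ball.

\begin{definition}[Speed Limits]
We denote the supremum of the carried rates by $\cD$ for locally Lipschitz continuous functions, by $\cS$ for $C^1$ functions, and by $\cM$ for $C^1$ functions on arbitrary extensions.
\end{definition}

\subsection{Auxiliary Result on Differentiable CBFs}

The next lemma combines Artstein's partition of unity argument~\cite{Artstein} with a converse theorem for robust safety of the kind found in~\cite{Ratschan,Liu}. It does not use controllability, and it applies to extensions as well.

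\begin{lemma}
\label{lem:smooth}
For $c>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] A $C^1$ function carries $c$.
\item[(b)] There are a locally Lipschitz continuous $\kappa:\calX\to\calU$, a state $z_0$ and $\varrho>0$ such that all solutions of
\begin{align}
\label{eq:incl}
\dot z\in f(z,\kappa(z))-cE\bbB+\varrho\bbB,\qquad z(0)=z_0,
\end{align}
remain in one compact set.
\item[(c)] A smooth function carries $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly, (c) implies (a). Assume (a). Each point of the compact set $\{b=-\Lambda/2\}$ has a neighborhood on which some constant input gives $\nabla b^Tf(z,u)>c\|E^T\nabla b\|$. This inequality is affine in $u$, so a partition of unity yields a smooth $\kappa:\calX\to\calU$ satisfying it near the whole level set. For small $\varrho$, the set $\calC_{\Lambda/2}$ is then forward invariant under~\eqref{eq:incl}. This gives (b).

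Assume (b), and put $G(z):=f(z,\kappa(z))$. The closure $\calR$ of the reachable set of~\eqref{eq:incl} is compact, and it is forward invariant by continuous dependence. Let $\Delta$ be the distance to $\calR$, and $\ell$ a Lipschitz constant of $G$ on a ball containing $\{\Delta\leq1\}$. If $\Delta$ is differentiable at $z$ and $0<\Delta(z)\leq1$, then $e=\nabla\Delta(z)$ is a unit vector and $z'=z-\Delta(z)e\in\calR$. For $\|v\|\leq c$, the solution of the vector field $G-Ev+\varrho e$ starting at $z'$ stays in $\calR$, so it does not approach $z$. Hence $e^T(G(z')-Ev)\leq-\varrho$, and
\begin{align}
\label{eq:dist}
\nabla\Delta(z)^T(G(z)-Ev)\leq-\varrho+\ell\Delta(z).
\end{align}
Let $\tilde\Delta$ be the mollification of $\Delta$ with a kernel of radius $\eta\leq1/7$, and set $b:=4\eta-\tilde\Delta$. If $|b(z)|\leq\eta$, then $\eta\leq\Delta\leq7\eta$ on $z+\eta\bbB$. Averaging~\eqref{eq:dist}, which holds almost everywhere on this ball, gives $H_cb(z)\geq\varrho-8\ell\eta$. Moreover, $\calC_0\supseteq\calR$ and $\calC_\eta$ is compact. For small $\eta$, \eqref{eq:band} holds with $\Lambda=\eta$, which gives (c).
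\end{proof}

\section{Main Results}

We first determine $\cD$, which serves as the benchmark. We then give a condition under which $\cM=\cD$, and a condition under which $\cM$ obeys a more restrictive bound.

\subsection{The Speed Limit in the Dini Sense}

CBFs in the Dini sense can use all gaits of the system. The construction is a standard value function argument, related to those for semiconcave Lyapunov functions~\cite{Rifford} and reachability-based CBFs~\cite{WDsym}.

\begin{proposition}
\label{prop:dini}
It holds that $\cS\leq\cM\leq\cD=r(\calW)$.
\end{proposition}
\begin{proof}
The first inequality is trivial. Let $b$ carry $c$ on~\eqref{eq:sys} or on an extension, and fix $\|v\|\leq c$. At every point of the compact set $\calC_{\Lambda/2}$, the compact convex set $f(z,\calU)-Ev$, which depends continuously on $z$, meets the contingent cone of $\calC_{\Lambda/2}$. By the viability theorem~\cite{Aubin}, some solution satisfies $\bm x(t)-Evt\in\calC_{\Lambda/2}$ for all $t\geq0$. We discard the appended states and close longer and longer pieces of this solution. The resulting gait velocities tend to $v$. Hence $\cM,\cD\leq r(\calW)$.

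Conversely, let $0<c<c_1<c_2<r(\calW)$. As $c_2\bbB\subseteq\Int\calW$, there are finitely many gaits whose velocities satisfy
\begin{align}
\label{eq:hull}
c_2\bbB\subseteq\conv\{w_1,\dots,w_J\}.
\end{align}
Fix a shape $y_0$. From $(q,y)$, steer to some $(q',y_0)$, and write $-q'=(\|q'\|/c_2)\sum_j\mu_jw_j$ with convex weights $\mu_j$. For each $j$ in turn, steer to gait $j$, follow it periodically for the time $\mu_j\|q'\|/c_2$, and return to $y_0$. This reaches a fixed compact subset of $\calX$ within the time $\|q\|/c_2+\vartheta(y)$, where $\vartheta\geq0$ is locally bounded.

Choose a smooth $\Psi_0\geq0$ on $\calY$ such that $\Psi_0-c_1\vartheta$ has bounded sublevel sets, and define
\begin{align*}
\Psi(q,y)&:=\sqrt{1+\|q\|^2}+\Psi_0(y),\\
V(x)&:=\min_{\man=(T,\bm u)}\big\{c_1T+\Psi(\varphi(x,\man))\big\}.
\end{align*}
Only durations $T\leq\Psi(x)/c_1$ matter. Hence the minimum exists, and $V$ is locally a minimum of functions with uniformly bounded first and second derivatives. Such a function is locally Lipschitz continuous and semiconcave, so its one-sided directional derivatives exist as limits~\cite{CS}. By equivariance, $V$ is $1$-Lipschitz in $q$. Its sublevel sets are compact, since a state with $V(x)\leq M$ reaches the compact set $\{\Psi\leq M\}$ within the time $M/c_1$.

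The maneuver described above gives, for some constant $C$,
\begin{align*}
\Psi-V\geq(1-c_1/c_2)\|q\|+\Psi_0(y)-c_1\vartheta(y)-C.
\end{align*}
Thus $V<\Psi$ outside a nonempty compact set $\calS$. For $x\notin\calS$, an optimal solution has $T>0$ and satisfies $V(\bm x(t))\leq V(x)-c_1t$ on $[0,T]$. By convexity, any accumulation point of $(\bm x(t)-x)/t$ as $t\downarrow0$ equals $f(x,u)$ for some $u\in\calU$, and then $dV(x;f(x,u))\leq-c_1$. Therefore $b:=\max_\calS V+2-V$ satisfies $H_cb\geq c_1-c$ on $\{|b|\leq1\}$. By~\eqref{eq:band}, it carries $c$.
\end{proof}

\subsection{Continuously Steerable Shapes}

The preceding construction selects an optimal maneuver, and this selection may jump as the state varies. We now show that the jumps can be removed at an arbitrarily small loss of speed, provided that some continuous planner exists, however slow. We ask for it only on lifted shapes, because a continuous planner cannot exist on a noncontractible space~\cite{Farber}.

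\begin{definition}[Continuous Steerability]
The shape is \emph{continuously steerable} if there is a continuous map $S$ from pairs of lifted shapes to maneuvers such that $S(y,y')$ steers $y$ to $y'$, and $S(y+\gamma,y'+\gamma)=S(y,y')$ for all $\gamma\in\Gamma$.
\end{definition}

\begin{proposition}
\label{prop:classes}
The shape is continuously steerable in each of the following cases.
\begin{enumerate}
\item[(a)] $g$ is linear in $u$, its input vector fields are bracket generating on $\calY$, and $0\in\Int\calU$.
\item[(b)] $y=(\theta,\dot\theta)$ with a joint vector $\theta$ obeying $\ddot\theta=F(\theta)+u$, and $-F(\theta)+\eta\bbB\subseteq\calU$ for some $\eta>0$ and all $\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We give a global version of the local cross-section in~\cite[Prop.~2]{BL}. Let $Z$ be an iterated bracket of length $l$, and $s\in\bbR$. The corresponding commutator of flows is a maneuver that is continuous in $s$, lasts a constant times $|s|^{1/l}$, and moves $y$ to $y+sZ(y)+o(|s|)$, locally uniformly in $y$~\cite{Jean}.

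Using a partition of unity on $\calY$, write each $\zeta\in\bbR^{n_y}$ as a locally finite sum $\sum_is_i(y,\zeta)Z_i(y)$ of brackets. The coefficients are continuous, $\Gamma$-periodic in $y$, and linear in $\zeta$. Concatenating the commutators gives a continuous family of maneuvers $P(y,\zeta)$. Locally uniformly in $y$, they end at $y+\zeta+o(\|\zeta\|)$ and last $O(\|\zeta\|^{1/l})$ for some $l$. Choose a continuous $\Gamma$-periodic $\eta(y)>0$ such that the error is at most $\|\zeta\|/2$ whenever $\|\zeta\|\leq\eta(y)$.

To reach $y'$, apply $P$ repeatedly, where $\zeta$ is the vector from the current shape to $y'$, shortened to length $\eta$ if necessary. Each step reduces the distance to $y'$ by at least $\|\zeta\|/2$. For $(y,y')$ in a compact set, the iterates therefore stay in a compact set, and after a bounded number of steps the distance at least halves in every step. The durations are thus summable, locally uniformly, and the infinite concatenation is the required $S$.

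(b) The cubic joining $(\theta_0,\omega_0)$ to $(\theta_1,\omega_1)$ in time $T$ satisfies $\|\ddot\theta\|\leq6\|\theta_1-\theta_0\|/T^2+4(\|\omega_0\|+\|\omega_1\|)/T$. With $T=1+6(\|\theta_1-\theta_0\|+\|\omega_0\|+\|\omega_1\|)/\eta$, the input $u=\ddot\theta-F(\theta)$ is admissible and has the required properties.
\end{proof}

The next lemma reduces the design of a smooth CBF to an open-loop problem over a finite horizon.

\begin{lemma}
\label{lem:plan}
Let $\calN\subseteq\calX$ be nonempty and compact. Let $x\mapsto\man_x=(T_x,\bm u_x)$ be continuous on $\calN$, with $T_x>0$ and
\begin{align}
\label{eq:return}
\varphi(x,\man_x)+cT_xE\bbB\subseteq\Int\calN\qquad\forall x\in\calN.
\end{align}
Then a smooth function carries $c$ on an extension by $n+n_a+1\leq2n$ integrators.
\end{lemma}
\begin{proof}
We realize the plan with a clock and a sample-and-hold register. By compactness, there are $\eta>0$ and a compact $\calN'\subseteq\Int\calN$ such that $\varphi(x,\man)+cTE\bbB\subseteq\calN'$ whenever $x\in\calN$ and $\man=(T,\bm u)$ is within $2\eta$ of $\man_x$.

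Let $\iota:\calX\to\bbR^{n+n_a}$ replace each angle by its cosine and sine. Choose a finite net of points $x_i\in\calN$ and a smooth partition of unity $\phi_i$ on $\bbR^{n+n_a}$ such that, for $\xi$ near $\iota(\calN)$, $\phi_i(\xi)>0$ only if $\iota(x_i)$ is near $\xi$. Let $\tilde u_i:\bbR/\bbZ\to\calU$ be a smooth $L^1$-approximation of $\tau\mapsto\bm u_{x_i}(\tau T_{x_i})$, and put
\begin{align*}
\hat T(\xi):=\sum_i\phi_i(\xi)T_{x_i},\qquad
\hat u(\tau,\xi):=\sum_i\phi_i(\xi)\tilde u_i(\tau).
\end{align*}
Denote by $\hat\man_\xi$ the maneuver with duration $\hat T(\xi)$ and input $t\mapsto\hat u(t/\hat T(\xi),\xi)$. Both $T_x$ and $\int_0^\tau\bm u_x(sT_x)\,ds$ are uniformly continuous in $(x,\tau)\in\calN\times[0,1]$, and convex combinations preserve uniform closeness. For sufficiently fine choices, there is hence $\eta'>0$ such that $\hat\man_\xi$ is within $\eta$ of $\man_x$ whenever $\|\xi-\iota(x)\|\leq\eta'$.

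Append a register $\xi\in\bbR^{n+n_a}$ and a clock $\tau\in\bbR/\bbZ$, which is an angle after scaling. Apply the smooth feedback
\begin{align}
\label{eq:register}
u=\hat u(\tau,\xi),\quad \dot\tau=\frac1{\hat T(\xi)},\quad
\dot\xi=\sigma(\tau)\big(\iota(z)-\xi\big),
\end{align}
where $\sigma\geq0$ is smooth, is supported in $(0,\tau_1)$, and has integral $I$. Let $\calQ$ be a closed ball containing $\iota(\calN)+2\eta'\bbB$.

Consider one cycle of the clock under a motion of rate $c$, starting from $\tau=0$ and $(z,\xi)\in\calN\times\calQ$. It lasts at most $\max\hat T$, so $z$ stays in a compact set that is independent of $\sigma$. The phase $\tau\leq\tau_1$ lasts $O(\tau_1)$. At its end, $\xi$ is an average of its initial value, with weight at most $\exp(-I\min\hat T)$, and of values $\iota(\bm z(t))=\iota(\bm z(0))+O(\tau_1)$. For small $\tau_1$ and large $I$, the register thus holds a constant value $\xi$ within $\eta'$ of $\iota(\bm z(0))$ for the rest of the cycle.

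The maneuver applied during the cycle differs from $\hat\man_\xi$ only in initial pieces of duration $O(\tau_1)$. For small $\tau_1$, it is therefore within $2\eta$ of $\man_{\bm z(0)}$. The motion merely adds a vector of length at most $c$ times the duration to the relative position. Hence the cycle ends with $z\in\calN'$, and it maps $\calN\times\calQ$ into a compact subset of its interior.

By Gronwall's inequality and $\dot\tau\geq1/\max\hat T$, the cycle still maps $\calN\times\calQ$ into itself under additive perturbations of some size $\varrho>0$. All perturbed solutions starting there remain in one compact set. On this set, the integrator inputs in~\eqref{eq:register} lie in a ball. We take this ball as their input set and project the feedback onto it. Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:noloss}
Let Assumption~\ref{ass} hold and let the shape be continuously steerable. Then every rate $0<c<\cD$ is carried by a smooth function on an extension by at most $2n$ integrators. In particular, $\cM=\cD$.
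\end{theorem}
\begin{proof}
Choose $c<c_2<r(\calW)$ and gaits satisfying~\eqref{eq:hull}. Barycentric coordinates in a triangulation of the polytope give continuous convex weights with $\sum_j\mu_j(w)w_j=w$ for $w\in c_2\bbB$. Let gait $j$ have period $T_j$ and lead from the lifted shape $y_j$ to $y_j+k_j$, where $k_j\in\Gamma$. We use two large integers $L$ and $N$, and put $M_j:=\lceil L/T_j\rceil$ and $\calT:=\bbR^{n_a}\times\{0\}\subseteq\bbR^{n_y}$. Below, constants $C$ depend on neither $L$ nor $N$, and constants $C_L$ do not depend on $N$.

\emph{Step 1: Cut-offs.} A nearby lift of a gait cannot be selected continuously for all values of the angles. We therefore use $N$ selections that fail at different places. For $i=1,\dots,N$, let $\chi_i:\calT\to[0,1]$ be continuous and $\Gamma$-periodic. We require $\chi_i(y)=0$ if some angle of $y$ equals $2\pi i/N$ modulo $2\pi$, and $\chi_i(y)=1$ if all angles have distance at least $\pi/N$ from that value. For each $y$, at most $n_a$ indices $i$ have $\chi_i(y)<1$.

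Where $\chi_i(y)>0$, let $\gamma_i(y)\in\Gamma$ be such that all angles of $y-\gamma_i(y)$ lie in $(2\pi i/N-2\pi,\,2\pi i/N)$. The map $\gamma_i$ is locally constant, and $\|y-\gamma_i(y)\|\leq C$.

\emph{Step 2: Blocks.} For such $y$, let $A_{ij}(y)$ be the maneuver $S(y,y_j+\gamma_i(y))$ followed by $M_j$ periods of gait $j$. It lasts at most $L+C$. For $y\in\calT$ and $s\in[0,1]$, define \emph{block} $(i,j)$ as follows. Execute the fraction $s\chi_i(y)$ of $A_{ij}(y)$, or nothing if $\chi_i(y)=0$. Then use $S$ to steer from the shape reached to $y+sM_jk_j\in\calT$.

The block is $\Gamma$-periodic in $y$. It is continuous in $(y,s)$, because the duration of its first part tends to zero with $\chi_i(y)$. There are three cases.
\begin{itemize}
\item If $s\chi_i(y)=1$, the block is \emph{full}. It consists of $S(y-\gamma_i(y),y_j)$, the $M_j$ periods, and $S(y_j,y-\gamma_i(y))$. Its duration and displacement are within $C$ of $L$ and $Lw_j$.
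\item If $s=0$, the block is \emph{idle}. It equals $S(y,y)$, so its duration and displacement are bounded by $C$.
\item Otherwise, the block is \emph{partial}. Up to a common shift in $\Gamma$, all shapes involved lie in a compact set depending only on $L$. Its duration and displacement are bounded by $C_L$.
\end{itemize}

\emph{Step 3: The plan.} Let $\bar y$ be the projection of $y$ onto $\calT$, and define the compact set
\begin{align*}
\calN:=\{(q,y)\in\calX\,|\,\|q\|\leq c_2NL,\ \|y-\bar y\|\leq1\}.
\end{align*}
For $x=(q,y)\in\calN$, put $w:=-q/(NL)$. Let $\man_x$ begin with $S(y,\bar y)$. Then, for each $j$ in turn, let it execute the blocks $(1,j),\dots,(N,j)$ with
\begin{align*}
s_{ij}:=\min\big\{1,\max\{0,N\mu_j(w)-i+1\}\big\}.
\end{align*}
This maneuver is independent of the lift of $y$ and continuous in $x$.

For fixed $j$, the first $\lfloor N\mu_j(w)\rfloor$ blocks have $s_{ij}=1$, and they all start at the same shape modulo $\Gamma$. By Step~1, all but at most $n_a$ of them are full. At most one of the remaining blocks is not idle. Summing over the $JN$ blocks, the duration and displacement of $\man_x$ are within
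\begin{align*}
e:=CN+C_L
\end{align*}
of $NL$ and $NLw=-q$, respectively. Choose first $L$ and then $N$ so large that $e<NL$ and
\begin{align*}
e+c(NL+e)<c_2NL.
\end{align*}
The maneuver has positive duration, and it ends with a shape in $\calT$ and a position of norm at most $e$. Thus~\eqref{eq:return} holds, and Lemma~\ref{lem:plan} applies.
\end{proof}

The planner may be arbitrarily slow, because only a bounded number of blocks is partial while $N$ grows. Bangert~\cite{Bangert} used a similar device to deform an iterated loop one copy at a time. The number of appended integrators is independent of $c$, but the safe set may grow as $c$ approaches $\cD$.

\subsection{Joints with a Stall Angle}

We now turn to systems in which differentiability can cost speed. Let $\theta$ be one of the angles, and suppose that $\dot\theta=\omega(y)$ does not depend on the input.

\begin{definition}[Stall Angle]
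A value $\theta^*$ is a \emph{stall angle} if $\ddot\theta=\nabla\omega(y)^Tg(y,u)$ has the same strict sign for all $u\in\calU$ and all $y$ with $\theta=\theta^*$ and $\omega(y)=0$.
\end{definition}

The joint cannot be held at rest at such an angle, although it may pass in both directions by using momentum. For a gait, let $\rho$ be the increase of the lifted angle $\theta$ divided by the period. Let $\mathcal G$ be the closure of the set of pairs $(w,\rho)$ over all gaits. The velocities available from each sense of rotation are
\begin{align*}
\calW^+&:=\{w\,|\,(w,\rho)\in\mathcal G\text{ for some }\rho\geq0\},\\
\calW^-&:=\{w\,|\,(w,\rho)\in\mathcal G\text{ for some }\rho\leq0\}.
\end{align*}

The obstruction applies to more than CBF-based controllers, so we state it for the following class.

\begin{definition}[Continuous Response]
A \emph{continuous response of rate $c$} assigns a solution $\bm x_{\bm p}$ of~\eqref{eq:sys} to each motion $\bm p$ of rate $c$, continuously with respect to locally uniform convergence. All these solutions have the same initial state, and $\bm x_{\bm p}(t)-E\bm p(t)$ lies in one compact set for all $\bm p$ and $t\geq0$.
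\end{definition}

Causality is not required. The controller may have arbitrary memory and may know the entire motion in advance.

\begin{theorem}
\label{thm:stall}
Let Assumption~\ref{ass} hold and let $\theta$ have a stall angle. If there is a continuous response of rate $c$, then $c\bbB\subseteq\calW^+$ or $c\bbB\subseteq\calW^-$. In particular,
\begin{align}
\label{eq:stall}
\cS\leq\cM\leq\max\{r(\calW^+),r(\calW^-)\}.
\end{align}
\end{theorem}
\begin{proof}
Replacing $\theta$ by $-\theta$ if necessary, assume that $\ddot\theta<0$ at rest at the stall angle $\theta^*$. Suppose that there are $v_+\in c\bbB\setminus\calW^-$ and $v_-\in c\bbB\setminus\calW^+$.

We claim that there is $L>0$ such that, for every motion, the lifted angle of the response increases by at least $1$ over every interval of length $L$ on which $\dot{\bm p}=v_+$. Otherwise, there are pieces of responses with lengths $L\to\infty$, displacements $Lv_++O(1)$, and angle increases less than $1$. Their shapes lie in one compact set, on which $\omega$ is bounded. Closing these pieces gives gaits whose pairs $(w,\rho)$ accumulate at some $(v_+,\rho)$ with $\rho\leq0$. This contradicts $v_+\notin\calW^-$.

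The symmetric claim holds for $v_-$. As $\omega$ is bounded along the responses, there are consequently $\mu,C>0$ such that
\begin{align}
\label{eq:drift}
\pm\big(\bm\theta(t_2)-\bm\theta(t_1)\big)\geq\mu(t_2-t_1)-C
\end{align}
whenever $\dot{\bm p}=v_\pm$ on $[t_1,t_2]$.

For $s\geq0$, let $\bm p_s$ have velocity $v_-$ until time $s$ and velocity $v_+$ afterwards. Let $\bm\theta_s$ be the lifted angle of its response, with common initial value $\theta_0$. It is jointly continuous in $s$ and $t$. Consider the turning angle
\begin{align*}
m(s):=\min_{t\geq0}\bm\theta_s(t).
\end{align*}
By~\eqref{eq:drift}, the minimum is attained in $[0,s+C/\mu]$, so $m$ is continuous. Moreover, $m(s)\leq\theta_0-\mu s+C\to-\infty$.

Hence some $s$ has $m(s)<\theta_0$ and $m(s)=\theta^*$ modulo $2\pi$. This minimum is attained at a time $t^*>0$, where $\omega=0$. By continuity and the compactness of $\calU$, we have $\ddot{\bm\theta}_s<0$ almost everywhere near $t^*$. Thus $t^*$ is a strict local maximum of $\bm\theta_s$, a contradiction.

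Finally, let a $C^1$ function carry $c$ on an extension, and take $\kappa$ and $z_0$ from Lemma~\ref{lem:smooth}. The solutions of $\dot x=f(x,\kappa(x-E\bm p(t)))$ from $z_0$ keep the relative state in one compact set. By Gronwall's inequality, they depend continuously on $\bm p$. Discarding the appended states gives a continuous response of rate $c$, and~\eqref{eq:stall} follows.
\end{proof}

In words, a continuous controller that follows a reversal at an arbitrary time must be able to turn the joint around at an arbitrary angle. A discontinuous one may decide to complete one more revolution first.

\begin{remark}
A discontinuous static feedback that exceeds~\eqref{eq:stall} is sensitive to measurement errors, as in the stabilization problem~\cite{LS}. For any map $\kappa:\calX\to\calU$ and any $\varrho>0$, a partition of unity gives a smooth selection of $\conv\kappa(z+\varrho\bbB)$. By Theorem~\ref{thm:stall}, if $c$ exceeds the right-hand side of~\eqref{eq:stall}, then the solutions of
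\begin{align*}
\dot z\in f\big(z,\conv\kappa(z+\varrho\bbB)\big)-cE\bbB
\end{align*}
from a given initial state cannot all remain in one compact set.
\end{remark}

\subsection{The Threshold for a Single Joint}

For a single joint under a conservative load, the two theorems leave no case open. Consider the shape dynamics
\begin{align}
\label{eq:joint}
\dot\theta=\omega,\qquad\dot\omega=F(\theta)+u,\qquad|u|\leq\varepsilon,
\end{align}
where $\varepsilon>0$ and $F$ is smooth and $2\pi$-periodic with zero mean.

\begin{theorem}
\label{thm:joint}
Let the shape obey~\eqref{eq:joint}, and let $h$ be smooth and affine in $u$. Then Assumption~\ref{ass} holds, and:
\begin{enumerate}
\item[(a)] If $\varepsilon>\max|F|$, then $\cM=\cD$.
\item[(b)] If $\varepsilon\leq\max|F|$, $n_q=1$ and $|h-\omega|\leq\sigma$ on $\calY\times\calU$ for some constant $\sigma$, then $\cM\leq\sigma$ and $\cD=\infty$.
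\end{enumerate}
In particular, $\cM=\cD$ for every $h$ if and only if $\varepsilon>\max|F|$.
\end{theorem}
\begin{proof}
A control-affine system on a connected manifold is controllable if $0\in\Int\calU$, its vector fields are bracket generating, and the recurrent points of its drift are dense~\cite[Ch.~8]{AS}. In~\eqref{eq:joint}, the input vector field and its bracket with the drift are independent. The drift preserves area and an energy with compact sublevel sets, so its recurrent points are dense. Hence~\eqref{eq:joint} is controllable.

At a zero of $F$ there is an equilibrium $y_0$ with controllable linearization. All points near $y_0$ can thus be steered to and from $y_0$ in unit time. By continuous dependence, the transfer times to and from $y_0$ are then locally bounded on $\calY$, and Assumption~\ref{ass} follows.

Part (a) follows from Proposition~\ref{prop:classes}(b) and Theorem~\ref{thm:noloss}. In (b), every gait satisfies $|w-\rho|\leq\sigma$. Unforced rotations are gaits with arbitrarily large $|\rho|$ of either sign, so $\cD=\infty$ by Proposition~\ref{prop:dini}. Moreover, $\calW^+\subseteq[-\sigma,\infty)$ and $\calW^-\subseteq(-\infty,\sigma]$. If $\varepsilon<\max|F|$, a maximizer of $|F|$ is a stall angle, and Theorem~\ref{thm:stall} gives $\cM\leq\sigma$.

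If $\varepsilon=\max|F|$, let Lemma~\ref{lem:smooth}(b) hold for a rate $c$ on an extension. It continues to hold, with $\varrho/2$ in place of $\varrho$, when the torque is multiplied by a factor slightly below $1$. So $c$ is also carried under a smaller torque bound, and $c\leq\sigma$.
\end{proof}

\section{Examples}

We compute all three speed limits for two systems. The first has no equilibrium and loses no speed. The second has a controllable linearization and can lose an infinite factor. In both, $\zeta=q-\bm p(t)$ is the relative position, $v=\dot{\bm p}(t)$, and we verify Lemma~\ref{lem:smooth}(b) from $z_0=0$ without any extension.

\subsection{Unicycle with Positive Forward Speed}

Identify $\bbR^2$ with $\mathbb C$, and consider $\dot q=u_1e^{\mathrm i\psi}$, $\dot\psi=u_2$ with the input set $[1,2]\times[-0.9,0.9]$ used in~\cite{WD}. We show that
\begin{align*}
\cS=\cM=\cD=2.
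\end{align*}
No gait is faster than $2$, so it suffices to carry each $0<c<2$. Fix $u_1=2$. For $m\in\mathbb C$ with $|m|<1$, let $u_2(\psi,m):=|e^{\mathrm i\psi}-m|^2/5\in(0,0.8)$. Since
\begin{align*}
\int_0^{2\pi}\frac{e^{\mathrm i\psi}-m}{|e^{\mathrm i\psi}-m|^2}\,d\psi
=\int_0^{2\pi}\frac{e^{\mathrm i\psi}}{1-\bar me^{\mathrm i\psi}}\,d\psi=0,
\end{align*}
there is a smooth $\Phi(\psi,m)$, periodic in $\psi$, with $u_2\,\partial_\psi\Phi=2(e^{\mathrm i\psi}-m)$. Choose $m_0\in(c/2,1)$, and use the feedback obtained from $m(\zeta):=-m_0\zeta/\sqrt{R^2+|\zeta|^2}$. Along~\eqref{eq:incl}, we have $\dot m=O(1/R)$, and hence
\begin{align*}
\tfrac{d}{dt}(\zeta-\Phi)=2m(\zeta)-v+O(1/R+\varrho).
\end{align*}
The function $\Phi$ is bounded for $|m|\leq m_0$, and $2m_0>c$. For large $R$ and small $\varrho$, the quantity $|\zeta-\Phi|$ therefore decreases whenever it is large, and the solutions remain in one compact set.

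\subsection{Wheel under a Periodic Load}

Consider a normalized model of a drive wheel subject to a periodic load torque, such as cogging, with slip proportional to the motor torque:
\begin{align}
\label{eq:wheel}
\dot q=\omega-\delta u,\quad\dot\theta=\omega,\quad\dot\omega=-\sin\theta+u,\quad|u|\leq\varepsilon.
\end{align}
For $\delta>0$, its linearization at the origin is controllable.

\begin{theorem}
\label{thm:wheel}
For~\eqref{eq:wheel} with $\delta\geq0$ and $\varepsilon>0$,
\begin{align*}
\cD=\infty,\qquad
\cS=\cM=\begin{cases}\delta\varepsilon&\text{if }\varepsilon\leq1,\\ \infty&\text{if }\varepsilon>1.\end{cases}
\end{align*}
\end{theorem}
\begin{proof}
Let $\sat$ denote saturation to $[-\varepsilon,\varepsilon]$. For $\varepsilon\leq1$, Theorem~\ref{thm:joint}(b) gives $\cD=\infty$ and $\cM\leq\delta\varepsilon$. Given $0<c<\delta\varepsilon$, choose $\theta_1\in(0,\pi/2)$ with $c<\delta\sin\theta_1<\delta\varepsilon$. Set
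\begin{align*}
\theta_{\mathrm r}(\zeta)&:=\theta_1\tanh(\zeta/R),\qquad e:=\theta-\theta_{\mathrm r}(\zeta),\\
u&:=\sat(\sin\theta-\sin e-\omega).
\end{align*}
For $(e,\omega)$ in a small fixed neighborhood of zero, the saturation is inactive, and along~\eqref{eq:incl}
\begin{align*}
\dot e=\omega+O(1/R+\varrho),\qquad\dot\omega=-\sin e-\omega+O(\varrho).
\end{align*}
The unperturbed equations are locally exponentially stable. For large $R$ and small $\varrho$, we thus have $(e,\omega)=O(1/R+\varrho)$ at all times, and
\begin{align*}
\dot\zeta=-\delta\sin\theta_{\mathrm r}(\zeta)-v+O(1/R+\varrho).
\end{align*}
Since $\delta\sin\theta_1>c$, the relative position is uniformly bounded. Hence $\cS\geq\delta\varepsilon$.

For $\varepsilon>1$ and any $c>0$, take $u:=\sat(\sin\theta-2\mu\omega-\mu^2\zeta)$ and $\varrho:=\mu\in(0,1]$. While the saturation is inactive, the pair $(\mu\zeta,\omega)$ obeys, in the time $\mu t$, a fixed stable linear system with a disturbance of norm at most $c+\delta\varepsilon+2$. The pair is therefore bounded independently of $\mu$. For small $\mu$, we obtain $|2\mu\omega+\mu^2\zeta|<\varepsilon-1$, so the saturation never becomes active. Hence $\cS=\infty$, and Proposition~\ref{prop:dini} gives the remaining equalities.
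\end{proof}

\begin{remark}
\label{rem:euler}
These limits do not follow from the tests in~\cite{KK,dSA}. Suppose that a $C^1$ function carries $c$ and that $\calC_{\Lambda/2}$ has nonzero Euler characteristic. The Poincar\'e--Hopf argument of those works, applied to $f-Ev$, shows that every $\|v\|\leq c$ is the velocity of a solution with constant shape. For the wheel, this gives $c\leq\delta\min\{\varepsilon,1\}$, also when $\varepsilon>1$ and $\cS=\infty$. For the unicycle, it excludes every rate, although $\cS=2$. Changing the topology of the safe set thus circumvents those tests, whereas Theorem~\ref{thm:stall} holds for every compact safe set.
\end{remark}

\section{Conclusion}

We compared the speeds at which differentiable and Dini CBFs with compact safe sets can be translated, for systems satisfying Assumption~\ref{ass}. With a continuous shape planner and at most $2n$ auxiliary integrators, the limits coincide. With a stall angle, they can differ by an infinite factor, and no continuous use of memory or preview closes that gap. For a single joint under a conservative load, the transition occurs exactly when the torque bound exceeds the peak load. We have not determined whether the auxiliary integrators in Theorem~\ref{thm:noloss} can always be dropped, as they can in both examples, nor the value of $\cM$ for general systems.

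\end{document}
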